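\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\m}[1]{\mathsf{#1}}

\title{On the Receding-Horizon Method for Well-Posed Linear Systems:\\
Error Estimates and Sharp Horizon Thresholds under Fast Sampling}
\author{Claude}
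\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Breiten and Pfeiffer proved that the Receding Horizon Control (RHC) method
converges exponentially in the prediction horizon $T$ for parabolic
linear-quadratic problems, if the sampling time $\tau$ is large. We extend their
estimate to all sampling times and to all well-posed linear systems satisfying a
finite cost condition and a detectability inequality. The control and observation
operators may both be unbounded. Let $\lambda$ be a decay rate of the optimal
semigroup and let $\tau\le1$. With a linear terminal cost, the estimate holds up to
a factor $1+\ln(1/\tau)$ once $T\ge T_0+\lambda^{-1}\ln(1+\ln(1/\tau))$. With a
convex quadratic terminal cost with bounded Hessian, it holds up to a factor
$\tau^{-1/2}$ once $T\ge T_0+(4\lambda)^{-1}\ln(1/\tau)$. There is no loss for
parabolic systems or bounded control operators, nor for bounded observation
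operators if the terminal cost is linear. Both factors and both thresholds are
optimal over the class, up to constants. In particular, we construct an
exponentially stable transport system, with infinitely many inputs, which RHC
without terminal cost destabilizes for every $T\ge2$ when $\tau$ is small enough.
\end{abstract}

\noindent\textbf{Key words.} Receding horizon control, well-posed linear systems,
boundary control, sampling time, turnpike property.

\smallskip
\noindent\textbf{AMS subject classifications.} 49N10, 93B45, 93C25, 93C57.

\section{Introduction}

\subsection{Context}

The subject of this article is the receding-horizon approximation of the problem
\begin{equation}\label{P}\tag{$P$}
\left\{\begin{array}{l}
\displaystyle\inf_{u\in L^2(0,\bar T;U)} J(u):=\int_0^{\bar T}\ell(y,u,z)\dd t
+\tfrac12\ip{Qy(\bar T)}{y(\bar T)}+\ip{q}{y(\bar T)},\\[1em]
\text{subject to: }\dot y=Ay+Bu+f^\diamond,\quad z=Cy,\quad y(0)=y_0,
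\end{array}\right.
\end{equation}
with
\[
\ell(y,u,z)=\tfrac12\|z-z_d\|^2+\ip{g^\diamond}{y}+\tfrac12\|u\|^2+\ip{h^\diamond}{u}.
\]
The state, the control and the output lie in real Hilbert spaces $Y$, $U$ and $Z$.
The constraints are shorthand for a well-posed linear system: the semigroup need not
be analytic, and $B$ and $C$ may be unbounded. The data are
$y_0,q,f^\diamond,g^\diamond\in Y$, $h^\diamond\in U$, $z_d\in Z$ and a
self-adjoint positive semi-definite $Q\in\cL(Y)$. A weight on the control can be
absorbed in the norm of $U$. We write $y^\diamond$ for the optimal steady state,
$p^\diamond$ for its Lagrange multiplier, and $\tilde q=q-p^\diamond+Qy^\diamond$.

At each time $n\tau$, $n=0,\dots,N-1$, the RHC method solves a problem on
$(n\tau,n\tau+T)$ and applies its solution for a time $\tau$. The remaining problem
on $(N\tau,\bar T)$ is solved exactly. Breiten and Pfeiffer
\cite[Theorem 5.2]{BP} compared the resulting control $u_{RH}$ with the optimal
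control $\bar u$, for a class of linear-quadratic terminal costs. For the terminal
cost $\ip{p^\diamond}{y}$ they obtained
\begin{equation}\label{eq:intro}
\|u_{RH}-\bar u\|_{L^2(0,\bar T;U)}\le M\kappa\, e^{-\lambda(T-\tau)}
\big(e^{-\lambda T}\|y_0-y^\diamond\|+e^{-\lambda(\bar T-N\tau-T)}\|\tilde q\|\big)
\end{equation}
with $\kappa=1$, where $\lambda$ is a decay rate of the optimally controlled system.
Their theorem has two restrictions: the system is parabolic, and $\tau\ge\tau_0$ for
a constant $\tau_0$ which cannot be taken small. They mention the wave equation as a
direction for further work.

Our main result, Theorem \ref{thm:main}, removes both restrictions under
Assumptions (A1)--(A3) below. Removing both at once reveals an obstruction which is
absent when only one of them is removed. For $\tau\le1$, we prove \eqref{eq:intro} with
\begin{equation}\label{eq:intro2}
\kappa=1+\ln\frac1\tau,\qquad\text{provided that}\quad
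T\ge T_0+\frac1\lambda\ln\Big(1+\ln\frac1\tau\Big).
\end{equation}
For the general terminal costs of \cite{BP}, the corresponding estimate holds with
\begin{equation}\label{eq:intro3}
\kappa=\tau^{-1/2},\qquad\text{provided that}\quad T\ge T_0+\frac1{4\lambda}\ln\frac1\tau .
\end{equation}
One can take $\kappa=1$ and any $T\ge\max(\tau,T_0)$ in four situations: $\tau\ge1$; the
system is parabolic; $B$ is bounded; or $C$ is bounded and the terminal cost is
linear. The last one covers the wave equation with Dirichlet boundary control and
distributed observation. We also show that the error caused by an inexact multiplier
grows at most like $\sqrt N$, where \cite{BP} has $N$.

Up to constants, neither \eqref{eq:intro2} nor \eqref{eq:intro3} can be improved over
our class of systems. For \eqref{eq:intro2} we construct one exponentially stable
system, with $U=Z=\ell^2$, for which the RHC method is unstable whenever
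$2\le T\le\lambda^{-1}\ln\ln(1/\tau)-T_1$, with $T_1$ a constant. Thus no fixed horizon
works for all small sampling times, although the model is exact. For
\eqref{eq:intro3} the example is a scalar transport equation, with a uniformly
bounded terminal cost depending on $\tau$ and $T$.

The closest earlier work is the following. Kunisch and Pfeiffer \cite{KP} obtained
estimates like \eqref{eq:intro} for bilinear parabolic problems, again for
$\tau\ge\tau_0$. For finite-dimensional systems, Veldman and Zuazua \cite{VZ} proved
exponential convergence as $T-\tau\to\infty$ by Riccati methods. Our result for
parabolic systems and for bounded $B$ is an infinite-dimensional counterpart of theirs.
Azmi and Kunisch \cite{AK} proved stability and suboptimality of RHC for the wave
equation, with a horizon depending on the sampling time. Azmi and Rodrigues \cite{AR}
treat semi-definite costs, with sampling times selected online above a given lower
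bound. The influence of the sampling time on bounds derived from dynamic programming
is studied in \cite{WRGA}. Exponential turnpike properties beyond the parabolic case,
which are only a tool here, can be found in \cite{PZ,GSS,NT,Ya}. Our counterexamples
are reminiscent of the fragility of infinite-dimensional feedback loops under small
delays or sample-and-hold \cite{D88,RT}, but they involve neither. To our knowledge,
\eqref{eq:intro2}, \eqref{eq:intro3} and their optimality are new.

From \cite{BP} we take the class of terminal costs, the comparison of terminal
conditions in optimality systems, and the reduction to a system which can be
decoupled as in \cite{PZ}. We carry these steps out in variational form, so that no
Riccati equation is needed. The proof of \eqref{eq:intro2} rests on a different idea.
The RHC trajectory and the optimal trajectory lie in the kernels of two orthogonal
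projections, and we compare these projections by merging sampling intervals in pairs.
This device is borrowed from the proof of the Rademacher--Menshov inequality and from
the logarithmic bound for triangular truncation \cite{KwP}.

Section \ref{sec:os} deals with optimality systems and Section \ref{sec:proj} with
the two projections. In Section \ref{sec:lq}, Problem \eqref{P} is reduced to a
homogeneous problem. The main theorem is proved in Section \ref{sec:rhc} and
transferred to infinite horizons in Section \ref{sec:inf}. Section \ref{sec:sharp}
contains the counterexamples.

\subsection{Vector spaces}

The norm and the inner product of $L^2(a,b)$, for functions with values in any Hilbert
space, are denoted by $\|\cdot\|_{a,b}$ and $\ip{\cdot}{\cdot}_{a,b}$. We set
$\ut=\min(\tau,1)$.

A well-posed linear system \cite{St} consists of a $C_0$-semigroup $\mathbb T$, input
maps $\Phi_t$, an output map $\Psi$ and an input-output map $\mathbb F$. A
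\emph{trajectory} on $[a,b]$ is a triple
$x=(y,u,z)\in C([a,b];Y)\times L^2(a,b;U\times Z)$ with
\[
y(a+t)=\mathbb T_ty(a)+\Phi_tu(a+\cdot),\qquad z(a+\cdot)=\Psi y(a)+\mathbb Fu(a+\cdot).
\]
We call $w=(u,z)$ its \emph{signal}. Decorations are inherited: $x'$ has state $y'$
and signal $w'$, and so on. We use only the following properties. A trajectory is
determined linearly by $y(a)$ and $u$, which are arbitrary. Trajectories can be
shifted in time, restricted, and concatenated when the states match. Finally,
\begin{equation}\label{eq:wp}
\sup_{t\in[a,b]}\|y(t)\|+\|z\|_{a,b}\le M\big(\|y(a)\|+\|u\|_{a,b}\big)
\qquad\text{if } b-a\le1 .
\end{equation}
The space $\cX(a,b)$ of trajectories carries the norm
\[
\|x\|_{\cX(a,b)}=\max\big(\|y\|_{L^\infty(a,b;Y)},\|y\|_{a,b},\|w\|_{a,b}\big).
\]
We say that $B$ is bounded if $\Phi_tu=\int_0^t\mathbb T_{t-s}Bu(s)\dd s$ with
$B\in\cL(U,Y)$, and that $C$ is bounded if $z=Cy$ with $C\in\cL(Y,Z)$.

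A \emph{forced trajectory} is the sum of a trajectory and of
\[
t\mapsto\Big(\int_0^{t-a}\mathbb T_sf^\diamond\dd s,\ 0,\ \int_0^{t-a}(\Psi f^\diamond)(s)\dd s\Big).
\]
This is the meaning of the constraints in \eqref{P}. Forced trajectories can also be
shifted, restricted and concatenated.

\subsection{Assumptions}

The following hypotheses are in force everywhere.
\begin{itemize}
\item[(A1)] The system is well-posed.
\item[(A2)] [Finite cost] Every $\xi\in Y$ is the initial state of a trajectory on
$[0,\infty)$ with $\|w\|_{0,\infty}<\infty$.
\item[(A3)] [Detectability] There is $M$, independent of $a$ and $b$, such that
$\|y\|_{a,b}\le M(\|y(a)\|+\|w\|_{a,b})$ for all $x\in\cX(a,b)$.
\end{itemize}

We recall a classical construction (compare \cite{WR}). The square integrable signals
of the trajectories starting at $\xi$ form a closed affine space. Its direction $\cN$
is the space obtained for $\xi=0$. Let $x^\xi$ be the trajectory whose signal has
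minimal norm, characterized by $w^\xi\perp\cN$. The map $\xi\mapsto w^\xi$ is linear and
closed, hence bounded. We define $\Pi\in\cL(Y)$ and $S(t)\in\cL(Y)$ by
\[
\ip{\Pi\xi}{\xi'}=\ip{w^\xi}{w^{\xi'}}_{0,\infty},\qquad S(t)\xi=y^\xi(t).
\]
By dynamic programming, $x^\xi(t+\cdot)=x^{S(t)\xi}$, so $S$ is a $C_0$-semigroup. Its
orbits are square integrable by (A3), which implies exponential stability by Datko's
theorem \cite{D70}. We fix any $\lambda>0$ such that
\begin{equation}\label{eq:lambda}
\sup_{t\ge0}e^{\lambda t}\|S(t)\|<\infty .
\end{equation}
We also fix $M_0\ge\|\Pi\|$ and denote by $\mathcal Q$ the set of self-adjoint positive
semi-definite operators on $Y$ of norm at most $M_0$. The letter $M$ stands for
constants depending only on the system, on $\lambda$ and on $M_0$.

By the \emph{parabolic case} we mean the setting of \cite[Section 1]{BP}, with the
four assumptions made there. In particular, $-A$ comes from a $V$-$Y$ coercive form on
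a Gelfand triple $V\subset Y\subset V^*$, $B\in\cL(U,V^*)$, and $C$ is bounded. We then
allow $f^\diamond,g^\diamond\in V^*$, and we include in $\|x\|_{\cX(a,b)}$ the norms of $y$ in
$L^2(a,b;V)$ and of $\dot y$ in $L^2(a,b;V^*)$. Assumptions (A1)--(A3) hold, and we use two
facts from \cite{BP}. First, the two additional norms are bounded by
$M(\|y(a)\|+\|w\|_{a,b})$ \cite[Lemma 2.7]{BP}. Second, $\Pi\in\cL(Y,V)$ and $S$ is
generated by $A_\pi=A-BB^*\Pi$. Hence $-A_\pi$ also comes from a $V$-$Y$ coercive form,
and $S(1/2)^*\in\cL(Y,V)$. Every $\lambda$ allowed in \cite{BP} satisfies \eqref{eq:lambda}.

\begin{remark}\label{rem:wave}
Null controllability implies (A2). An observability inequality
$\|y(L)\|\le M\|w\|_{0,L}$, for one $L>0$, implies (A3) after shifting and integrating.
Two standard examples (see \cite{TW}) are therefore covered. One is the wave equation
$v_{tt}=\Delta v$ on a smooth bounded domain $\Omega$, with $v=u$ on $\partial\Omega$,
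$U=L^2(\partial\Omega)$, $Y=L^2(\Omega)\times H^{-1}(\Omega)$ and $z=v\in L^2(\Omega)$. Here $C$ is
bounded. The other is the string with $v(t,0)=0$, $v_s(t,1)=u(t)$ and $z(t)=v_t(t,1)$, in
the energy space. Here $B$ and $C$ are both unbounded.
\end{remark}

\begin{lemma}\label{lem:sample}
Every trajectory satisfies $\|x\|_{\cX(a,b)}\le M(\|y(a)\|+\|w\|_{a,b})$. If $a=0$ and
$y(0)=0$, then for all $\tau>0$,
\[
\sum_{0\le n\tau\le b}\|y(n\tau)\|^2\le\frac M{\ut}\|w\|_{0,b}^2 .
\]
\end{lemma}

\begin{proof}
For $t\ge a+1$, apply \eqref{eq:wp} on $[s,t]$, square, and average over $s\in[t-1,t]$:
\begin{equation}\label{eq:avg}
\|y(t)\|^2\le M\big(\|y\|_{t-1,t}^2+\|u\|_{t-1,t}^2\big).
\end{equation}
Together with (A3), and with \eqref{eq:wp} for $t\le a+1$, this gives the first claim. If
$y(0)=0$, extend $x$ by zero to negative times, so that \eqref{eq:avg} holds for all
$t\in[0,b]$. Each point lies in at most $2/\ut$ of the intervals $[n\tau-1,n\tau]$. Summing
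and using (A3) gives the second claim.
\end{proof}

\section{Linear optimality systems}\label{sec:os}

For $L\ge0$, $R\in\mathcal Q$ and $\xi,r\in Y$, consider the problem
\begin{equation}\label{P0}\tag{$P^0$}
\inf_{x\in\cX(0,L),\ y(0)=\xi}\ \tfrac12\|w\|_{0,L}^2+\tfrac12\ip{Ry(L)}{y(L)}+\ip{r}{y(L)} .
\end{equation}
The cost is continuous and strongly convex in $u$. The unique solution, denoted by
$x[L,R;\xi,r]$, is characterized by $y(0)=\xi$ and
\begin{equation}\label{OS}\tag{$OS$}
\ip{w}{w'}_{0,L}+\ip{Ry(L)+r}{y'(L)}=0
\qquad\text{for all }x'\in\cX(0,L)\text{ with }y'(0)=0 .
\end{equation}
It is linear in $(\xi,r)$. If $\xi=0$, we may take $x'=x$. This gives
$\|w\|_{0,L}^2\le|\ip{r}{y(L)}|$ and, by Lemma \ref{lem:sample},
\begin{equation}\label{eq:energy}
\|x[L,R;0,r]\|_{\cX(0,L)}\le M\|r\| .
\end{equation}

\subsection{Decouplable optimality systems}

\begin{lemma}\label{lem:pi}
For all $\xi\in Y$ and $x'\in\cX(0,L)$,
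\begin{equation}\label{eq:orth}
\ip{w^\xi}{w'}_{0,L}+\ip{\Pi S(L)\xi}{y'(L)}=\ip{\Pi\xi}{y'(0)} .
\end{equation}
In particular, $x[L,\Pi;\xi,0]=x^\xi$ on $[0,L]$. For $t\le L$, the restriction of
$x[L,\Pi;0,r]$ to $[0,t]$ is $x[t,\Pi;0,S(L-t)^*r]$, and
\begin{equation}\label{eq:back}
\|x[L,\Pi;0,r]\|_{\cX(0,t)}\le Me^{-\lambda(L-t)}\|r\| .
\end{equation}
If $L\ge1$, and if the system is parabolic or $B$ is bounded, then \eqref{eq:back} holds with
the additional factor $\min(t,1)^{1/2}$.
\end{lemma}

\begin{proof}
Continue $x'$ after time $L$ by $x^{y'(L)}$. The resulting signal differs from $w^{y'(0)}$
by an element of $\cN$. Taking the inner product with $w^\xi$ gives \eqref{eq:orth}.

Let $x=x[L,\Pi;0,r]$, and let $x'\in\cX(0,t)$ with $y'(0)=0$. Continue $x'$ on $[t,L]$ by
$x^{y'(t)}$. Then $y'(L)=S(L-t)y'(t)$ and, by \eqref{eq:orth},
\[
\ip{w}{w'}_{t,L}+\ip{\Pi y(L)}{y'(L)}=\ip{\Pi y(t)}{y'(t)} .
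\]
Inserting this in \eqref{OS} yields the optimality system on $[0,t]$ with the data
$(\Pi;0,S(L-t)^*r)$. Now \eqref{eq:back} follows from \eqref{eq:energy} and \eqref{eq:lambda}.

For the last claim we may assume $t\le1/2$. We have
$\|w\|_{0,t}^2\le|\ip{S(L-t)^*r}{y(t)}|$. If $B$ is bounded, then
$\|y(t)\|\le M\sqrt t\,\|w\|_{0,t}$. In the parabolic case,
\[
\|y(t)\|_{V^*}\le\sqrt t\,\|\dot y\|_{L^2(0,t;V^*)}\le M\sqrt t\,\|w\|_{0,t},\qquad
\|S(L-t)^*r\|_V\le Me^{-\lambda(L-t)}\|r\|,
\]
since $L-t\ge1/2$. In both cases $\|w\|_{0,t}\le M\sqrt t\,e^{-\lambda(L-t)}\|r\|$, and Lemma
\ref{lem:sample} applies.
\end{proof}

\subsection{General case}

\begin{proposition}\label{prop:dec}
Let $R\in\mathcal Q$ and $x=x[L,R;\xi,r]$. There is $\rho\in Y$ such that
\begin{equation}\label{eq:dec}
x=x^\xi+x[L,\Pi;0,\rho],\qquad\|\rho\|\le M\big(e^{-\lambda L}\|\xi\|+\|r\|\big).
\end{equation}
Consequently, for all $t\in[0,L]$,
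\begin{equation}\label{eq:decay}
\|y(t)\|\le M\big(e^{-\lambda t}\|\xi\|+e^{-\lambda(L-t)}\|r\|\big).
\end{equation}
\end{proposition}

\begin{proof}
Subtracting \eqref{eq:orth} from \eqref{OS} shows that
$x-x^\xi=x[L,R;0,r+(R-\Pi)S(L)\xi]$. Hence
$\|y(L)\|\le M(e^{-\lambda L}\|\xi\|+\|r\|)$ by \eqref{eq:energy}. Moreover, $x$ satisfies
\eqref{OS} with $(R,r)$ replaced by $(\Pi,\rho)$, where $\rho=r+(R-\Pi)y(L)$. This proves
\eqref{eq:dec}, and \eqref{eq:decay} follows from \eqref{eq:back}.
\end{proof}

The value of \eqref{P0} is a continuous quadratic form in $(\xi,r)$. As in \cite{BP}, we
write it as
\[
\tfrac12\ip{\Pi(L,R)\xi}{\xi}+\ip{G(L,R)r}{\xi}+\text{a term independent of }\xi,
\]
with $\Pi(L,R)$ self-adjoint and positive semi-definite. By \eqref{eq:orth},
$\Pi(L,\Pi)=\Pi$. We set $\cV_L(\xi)=\ip{\Pi(L,0)\xi}{\xi}$. This is the minimum of
$\|w\|_{0,L}^2$ over the trajectories starting at $\xi$.

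\begin{corollary}\label{cor:value}
For $R\in\mathcal Q$, we have $\|\Pi(L,R)\|\le M$ and $\|G(L,R)\|\le Me^{-\lambda L}$. For $L\le L'$,
\begin{equation}\label{eq:value}
0\le\cV_{L'}(\xi)-\cV_L(\xi)\le Me^{-2\lambda L}\|\xi\|^2 .
\end{equation}
If $C$ is bounded, then \eqref{eq:value} holds with the additional factor $\min(L'-L,1)$.
\end{corollary}

\begin{proof}
The first bound follows by using $x^\xi$ as a competitor. Let $x=x[L,R;\xi,0]$. By
\eqref{OS}, the mixed term in the cost of $x+x[L,R;0,r]$ equals $\ip{r}{y(L)}$, so
\eqref{eq:decay} gives the bound on $G$. For $R=0$, continuing $x$ optimally on $[L,L']$
gives $\cV_{L'}(\xi)\le\cV_L(\xi)+\cV_{L'-L}(y(L))$, whence \eqref{eq:value}. If $C$ is
bounded, the null control shows that $\cV_s(\eta)\le Ms\|\eta\|^2$ for $s\le1$.
\end{proof}

\section{Additional results on optimality systems}\label{sec:proj}

We now describe the problems without terminal cost by orthogonal projections. In this
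section $0<\tau<1\le T$, $N\ge1$, $t_n=n\tau$ and $\hat T=t_{N-1}+T$. Norms and projections
are taken in $\mathcal H=L^2(0,\hat T;U\times Z)$.

For $0\le s\le t\le\hat T$, let $\cN(s,t)$ be the set of $w\in\mathcal H$ which vanish on
$(0,s)$ and whose restriction to $(0,t)$ is the signal of a trajectory starting at $0$.
Nothing is required on $(t,\hat T)$. These closed subspaces decrease in $s$ and in $t$. Let
$E(s,t)$ be the orthogonal projection onto $\cN(s,t)$. For $s\le s'\le t$, set
\[
X(s,s';t)=E(s,t)-E(s',t).
\]
This is the orthogonal projection onto $\cN(s,t)\ominus\cN(s',t)$. By \eqref{OS}, its range
consists of the $w\in\cN(s,t)$ which vanish after $t$ and are optimal on $(s',t)$, for the
null terminal cost and the initial state $y(s')$.

\begin{lemma}\label{lem:res}
Let $w\in\mathcal H$ coincide on $(s,t)$ with the signal of a trajectory with state $y$. Then
\begin{align}
\|E(s,t)w\|^2&=\|w\|_{s,\hat T}^2-\cV_{t-s}(y(s)),\label{eq:E}\\
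\|X(s,s';t)w\|^2&=\|w\|_{s,s'}^2+\cV_{t-s'}(y(s'))-\cV_{t-s}(y(s)).\label{eq:X}
\end{align}
\end{lemma}

\begin{proof}
Let $w'$ be the optimal signal on $(s,t)$ from $y(s)$, extended by zero. Then
$\mathbf 1_{(s,\hat T)}w-w'\in\cN(s,t)$, while $\mathbf 1_{(0,s)}w$ and $w'$ are orthogonal to
$\cN(s,t)$. Thus $E(s,t)w=\mathbf 1_{(s,\hat T)}w-w'$, and \eqref{eq:E} is Pythagoras' theorem.
Subtracting two instances of \eqref{eq:E} gives \eqref{eq:X}.
\end{proof}

\begin{lemma}\label{lem:rect}
For $s\le s'\le t\le t'$, let $\Delta(s,s';t,t')=X(s,s';t)-X(s,s';t')$. If finitely many such
quadruples satisfy $s_j'\le s_{j+1}$ and $t_j'\le t_{j+1}$, then
\[
\Big\|\sum_j\Delta(s_j,s_j';t_j,t_j')\Big\|\le M\max_je^{-\lambda(t_j-s_j')} .
\]
Here the $t_j$ are arbitrary times, not necessarily multiples of $\tau$.
\end{lemma}

\begin{proof}
Consider first one quadruple, and let $P_1=X(s,s';t)$, $P_2=X(s,s';t')$. Each element of
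one of the two ranges agrees on $(0,s')$ with exactly one element of the other. Let
$(w_1,w_2)$ be such a pair, with common state $\xi$ at time $s'$. The difference $w_2-w_1$ lies
in $\cN(s',t)$, so it is orthogonal to $w_1$. By \eqref{eq:value} and Lemma \ref{lem:sample},
\[
\|w_2-w_1\|^2=\|w_2\|^2-\|w_1\|^2=\cV_{t'-s'}(\xi)-\cV_{t-s'}(\xi)
\le Me^{-2\lambda(t-s')}\min_{i=1,2}\|w_i\|^2 .
\]
Therefore $(I-P_2)P_1$ and $(I-P_1)P_2$ have norm at most $Me^{-\lambda(t-s')}$. The same then
holds for $P_1-P_2=(I-P_2)P_1-((I-P_1)P_2)^*$.

The self-adjoint operator $P_1-P_2$ has its range in $\cN(s,t)\ominus\cN(s',t')$. For a family
as in the statement these spaces are mutually orthogonal, because
$\cN(s_{j+1},t_{j+1})\subset\cN(s_j',t_j')$. The sum is thus block diagonal, and its norm is
the largest norm of a block.
\end{proof}

The two projections announced in the introduction are
\[
X=\sum_{n=0}^{N-1}X_n,\quad\text{where }X_n=X(t_n,t_{n+1};t_n+T),
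\qquad\text{and}\qquad\bar X=X(0,t_N;\hat T).
\]
For $k>n$, the range of $X_k$ lies in $\cN(t_{n+1},t_n+T)$. Hence the $X_n$ have mutually
orthogonal ranges, and $X$ is an orthogonal projection.

\begin{proposition}\label{prop:gap}
The number $\delta=\|(I-X)\bar X\|$ satisfies $\delta\le M(1+\ln(1/\tau))e^{-\lambda T}$. If $C$
is bounded, then $\delta\le Me^{-\lambda T}$.
\end{proposition}

\begin{proof}
Set $d=T-\tau$, so that $\hat T=t_N+d$ and $e^{-\lambda d}\le Me^{-\lambda T}$. Since
$(I-X)\bar X=(\bar X-X)\bar X$, we have $\delta\le\|X-\bar X\|$.

\emph{Step 1:} time scales between $\tau$ and $1$.
To a partition $0=s_0<\dots<s_J=t_N$ we associate the operator
$\sum_{j=1}^JX(s_{j-1},s_j;s_j+d)$. Let $X^{(k)}$ be the operator of the partition formed by
$t_N$ and the multiples of $2^k\tau$ in $[0,t_N)$. Then $X^{(0)}=X$. Removing a point $s'$ with
neighbors $s<s''$ subtracts from the operator the term
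\[
X(s,s';s'+d)+X(s',s'';s''+d)-X(s,s'';s''+d)=\Delta(s,s';s'+d,s''+d).
\]
When passing from $k$ to $k+1$, no two adjacent points are removed. The corresponding
intervals $(s,s'')$ are thus disjoint, and Lemma \ref{lem:rect} gives
$\|X^{(k)}-X^{(k+1)}\|\le Me^{-\lambda d}$. With $K=\lceil\log_2(1/\tau)\rceil$, we obtain
$\|X-X^{(K)}\|\le MKe^{-\lambda d}$.

\emph{Step 2:} time scales larger than $1$.
Let $(s_j)_{0\le j\le J}$ be the partition defining $X^{(K)}$, and set
\[
\tilde X^{(l)}=\sum_{j=1}^JX\big(s_{j-1},s_j;s_{\min(j+l,J)}+d\big),\qquad l=0,\dots,J .
\]
Then $\tilde X^{(0)}=X^{(K)}$, $\tilde X^{(J)}=\bar X$, and
\[
\tilde X^{(l)}-\tilde X^{(l+1)}=\sum_{1\le j<J-l}\Delta(s_{j-1},s_j;s_{j+l}+d,s_{j+l+1}+d).
\]
In this sum $s_{j+l}-s_j=l2^K\tau\ge l$, so its norm is at most $Me^{-\lambda(d+l)}$ by Lemma
\ref{lem:rect}. Summing over $l$ gives $\|X^{(K)}-\bar X\|\le Me^{-\lambda d}$. The first claim
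follows.

\emph{Step 3:} bounded $C$.
We use the telescoping sum of relaxed dynamic programming \cite{GR}. An element $w$ of the
range of $\bar X$ is the signal of a trajectory with $y(0)=0$, and
$\|w\|^2=\|w\|_{0,t_N}^2+\cV_d(y(t_N))$. By \eqref{eq:X} and Corollary \ref{cor:value},
\[
\|(I-X)w\|^2=\|w\|^2-\sum_{n=0}^{N-1}\|X_nw\|^2=\sum_{n=1}^{N-1}(\cV_T-\cV_d)(y(t_n))
\le M\tau e^{-2\lambda d}\sum_{n=1}^{N-1}\|y(t_n)\|^2 .
\]
By Lemma \ref{lem:sample}, this is at most $Me^{-2\lambda d}\|w\|^2$.
\end{proof}

\section{Linear-quadratic problems}\label{sec:lq}

\subsection{Static problem}

A \emph{steady state} is a constant forced trajectory.

\begin{lemma}\label{lem:static}
The function $\ell$ has a unique minimizer $x^\diamond=(y^\diamond,u^\diamond,z^\diamond)$ among the
steady states. There is a unique $p^\diamond\in Y$ such that, for all $L$ and all $x\in\cX(0,L)$,
\begin{equation}\label{eq:shift}
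\int_0^L\ell(x^\diamond+x)\dd t=L\,\ell(x^\diamond)+\tfrac12\|w\|_{0,L}^2+\ip{p^\diamond}{y(0)-y(L)} .
\end{equation}
\end{lemma}

\begin{proof}
Call a trajectory on $[0,1]$, forced or not, periodic if $y(0)=y(1)$. Since $I-S(1)$ is
invertible, any forced trajectory becomes periodic after adding a suitable $x^\xi$. For an
unforced periodic trajectory, apply (A3) to its periodic extension to $[0,n]$ and let
$n\to\infty$. This gives $\|y\|_{0,1}\le M\|w\|_{0,1}$, and then $\|y(0)\|\le M\|w\|_{0,1}$ by
\eqref{eq:avg}. Hence $\int_0^1\ell\dd t$ is continuous and strongly convex in $(y(0),u)$ on the
closed affine space of periodic forced trajectories. Its unique minimizer $x^\diamond$ is
invariant under time shifts, so it is a steady state.

Let $\Lambda=D\ell(x^\diamond)$. By optimality, $\int_0^1\Lambda x\dd t=0$ for every unforced
periodic trajectory. Define $p^\diamond$ by $\ip{p^\diamond}{\xi}=\int_0^\infty\Lambda x^\xi\dd t$.
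This is a bounded functional, because $x^\xi(k+\cdot)=x^{S(k)\xi}$. Given $x\in\cX(0,L)$,
continue it by $x^{y(L)}$ and subtract $x^{y(0)}$. The result $x'$ starts at $0$ and decays
exponentially, so $\sum_{k\ge0}x'(k+\cdot)$ is a periodic trajectory. Thus
$\int_0^\infty\Lambda x'\dd t=0$, that is, $\int_0^L\Lambda x\dd t=\ip{p^\diamond}{y(0)-y(L)}$.
Expanding $\ell$ gives \eqref{eq:shift}. Taking $x=x^\xi$ and $L\to\infty$ shows that
$p^\diamond$ is unique.
\end{proof}

In the parabolic case, the Lagrange multiplier of \cite{BP} satisfies \eqref{eq:shift} by
integration by parts, so it coincides with $p^\diamond$.

\subsection{Turnpike property}

By \eqref{eq:shift}, subtracting $x^\diamond$ turns \eqref{P} into \eqref{P0}, up to an additive
constant. The solution to \eqref{P} is therefore
$\bar x=x^\diamond+x[\bar T,Q;y_0-y^\diamond,\tilde q]$. For $Q\in\mathcal Q$, \eqref{eq:decay} gives
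\begin{equation}\label{eq:turnpike}
\|\bar y(t)-y^\diamond\|\le M\big(e^{-\lambda t}\|y_0-y^\diamond\|+e^{-\lambda(\bar T-t)}\|\tilde q\|\big).
\end{equation}
By \eqref{OS}, every forced trajectory $x$ starting at $y_0$ satisfies
\begin{equation}\label{eq:cost}
J(u)-J(\bar u)=\tfrac12\|w-\bar w\|_{0,\bar T}^2+\tfrac12\|Q^{1/2}(y-\bar y)(\bar T)\|^2
\le M\|x-\bar x\|_{\cX(0,\bar T)}^2 .
\end{equation}

\section{Error estimate for the RHC algorithm}\label{sec:rhc}

We use the terminal costs of \cite{BP}. Given $\tilde p\in Y$ and maps
$\tilde\Pi,\tilde G\colon[0,\infty)\to\cL(Y)$, let
\[
\phi(t,y)=\tfrac12\ip{\tilde\Pi(\bar T-t)(y-y^\diamond)}{y-y^\diamond}
+\ip{\tilde G(\bar T-t)\tilde q+\tilde p}{y}.
\]
We call $\phi$ \emph{linear} if $\tilde\Pi=\tilde G=0$. Set $t_n=n\tau$, $t_n'=t_n+T$ and
$\hat T=t_{N-1}'$. For $\phi$ to be defined at every iteration, we need $\hat T\le\bar T$.

\medskip
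\noindent\textbf{Algorithm 1} (Receding-Horizon method). Set $y_{RH}(0)=y_0$.
\begin{enumerate}
\item For $n=0,\dots,N-1$, minimize $\int_{t_n}^{t_n'}\ell\dd t+\phi(t_n',y(t_n'))$ over the forced
trajectories starting at $y_{RH}(t_n)$. Let $x_{RH}$ be the minimizer on $[t_n,t_{n+1}]$.
\item On $[t_N,\bar T]$, let $x_{RH}$ solve \eqref{P} with initial time $t_N$ and initial state
$y_{RH}(t_N)$.
\end{enumerate}

\begin{hypothesis}\label{hyp}
We have $Q\in\mathcal Q$ and, for all $t\ge0$, $\tilde\Pi(t)\in\mathcal Q$ and
$\|\tilde G(t)\|\le M_0e^{-\lambda t}$.
\end{hypothesis}

As in \cite{BP}, we set
\begin{gather*}
\|\tilde\Pi-\Pi\|_\infty=\sup_{L\ge0}\|\tilde\Pi(L)-\Pi(L,Q)\|,\qquad
\|\tilde G-G\|_{\infty,\lambda}=\sup_{L\ge0}e^{\lambda L}\|\tilde G(L)-G(L,Q)\|,\\
K_1=\|\tilde\Pi-\Pi\|_\infty\|y_0-y^\diamond\|,\qquad
K_2=\big(\|\tilde\Pi-\Pi\|_\infty+\|\tilde G-G\|_{\infty,\lambda}\big)\|\tilde q\| .
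\end{gather*}
These numbers are finite by Corollary \ref{cor:value}. Recall that $\ut=\min(\tau,1)$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and Hypothesis \ref{hyp}. There are $T_0\ge1$ and $M>0$, depending only on
the system, on $\lambda$ and on $M_0$, with the following property. Consider any row of the table:
\begin{center}\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cllccc}
\hline
 & system & terminal cost & $\kappa$ & $\sigma$ & $T_*(\tau)$\\ \hline
(a) & parabolic, or $B$ bounded & any & $1$ & $\ut^{1/2}$ & $0$\\
(b) & $C$ bounded & linear & $1$ & $1$ & $0$\\
(c) & any & linear & $1+\ln(1/\ut)$ & $1$ & $\lambda^{-1}\ln\kappa$\\
(d) & any & any & $\ut^{-1/2}$ & $1$ & $(4\lambda)^{-1}\ln(1/\ut)$\\ \hline
\end{tabular}
\end{center}
If $0<\tau\le T$, $T\ge T_0+T_*(\tau)$, $N\ge1$ and $\hat T=(N-1)\tau+T\le\bar T$, then
\begin{equation}\label{eq:main}
\|x_{RH}-\bar x\|_{\cX(0,\bar T)}\le Me^{-\lambda(T-\tau)}
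\Big(\kappa\,e^{-\lambda T}K_1+\kappa\,e^{-\lambda(\bar T-\hat T)}K_2
+\sigma\sqrt N\,\|\tilde p-p^\diamond\|\Big).
\end{equation}
Moreover, $J(u_{RH})-J(\bar u)$ is at most $M$ times the square of the right-hand side.
\end{theorem}

\begin{remark}
Case (a), restricted to $\tau\ge\tau_0:=T_0$, implies \cite[Theorem 5.2]{BP} for
$Q\in\mathcal Q$, in the same norms, since $\hat T\le N\tau+T$ and $\sqrt N\le N$. Cases (b) and
(c) apply, respectively, to the two wave equations of Remark \ref{rem:wave}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The cost estimate follows from \eqref{eq:main} and \eqref{eq:cost}. We subtract $x^\diamond$ from
all forced trajectories without changing their names, and set $\xi=y_0-y^\diamond$. Time shifts
are left implicit.

\emph{Step 1:} comparison of the terminal conditions.
By \eqref{eq:shift}, iteration $n$ solves \eqref{P0} with the terminal data
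\[
\tilde R_n=\tilde\Pi(\bar T-t_n'),\qquad\tilde r_n=\tilde G(\bar T-t_n')\tilde q+\tilde p-p^\diamond .
\]
By dynamic programming, $\bar x$ is optimal on every interval $[a,t_n']$ for the terminal data
$R_n=\Pi(\bar T-t_n',Q)$ and $r_n=G(\bar T-t_n',Q)\tilde q$. By \eqref{OS}, it is also optimal for
$(\tilde R_n,\tilde r_n-d_n)$, where
\[
d_n=(\tilde R_n-R_n)\bar y(t_n')+\tilde r_n-r_n .
\]
Estimate \eqref{eq:turnpike} yields
\begin{equation}\label{eq:dn}
\|d_n\|\le M\big(e^{-\lambda t_n'}K_1+e^{-\lambda(\bar T-t_n')}K_2\big)+\|\tilde p-p^\diamond\| .
\end{equation}
Since $\sum_{n\ge0}e^{-2\lambda n\tau}\le M/\ut$, it follows that
\begin{equation}\label{eq:sumd}
\Big(\sum_{n=0}^{N-1}\|d_n\|^2\Big)^{1/2}\le
M\ut^{-1/2}\big(e^{-\lambda T}K_1+e^{-\lambda(\bar T-\hat T)}K_2\big)+\sqrt N\,\|\tilde p-p^\diamond\| .
\end{equation}

The error $\hat x=x_{RH}-\bar x$ is a trajectory starting at $0$. Let $\hat y_n=\hat y(t_n)$. On
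$[t_N,\bar T]$ we have $\hat x=x[\bar T-t_N,Q;\hat y_N,0]$. Corollary \ref{cor:value} and Lemma
\ref{lem:sample} give $\|\hat w\|_{t_N,\bar T}\le M\|\hat y_N\|\le M\|\hat w\|_{0,t_N}$, and hence
$\|\hat x\|_{\cX(0,\bar T)}\le M\|\hat w\|_{0,t_N}$. It remains to estimate $\|\hat w\|_{0,t_N}$.

\emph{Step 2:} cases (a) and (d).
In these cases $\kappa^2=\sigma^2/\ut$. By Proposition \ref{prop:dec}, on $[t_n,t_{n+1}]$,
\[
\hat x=x[T,\tilde R_n;\hat y_n,d_n]=x^{\hat y_n}+x',\qquad x'=x[T,\Pi;0,\rho_n],
\]
with $\|\rho_n\|\le M(e^{-\lambda T}\|\hat y_n\|+\|d_n\|)$. We expand the squares, use
\eqref{eq:orth} with $L=\tau$, and bound $x'$ by Lemma \ref{lem:pi}:
\begin{align*}
\|\hat w\|_{t_n,t_{n+1}}^2+\ip{\Pi\hat y_{n+1}}{\hat y_{n+1}}-\ip{\Pi\hat y_n}{\hat y_n}
&=\|w'\|_{0,\tau}^2+\ip{\Pi y'(\tau)}{y'(\tau)}\\
&\le M\sigma^2e^{-2\lambda(T-\tau)}\big(e^{-2\lambda T}\|\hat y_n\|^2+\|d_n\|^2\big).
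\end{align*}
Summing over $n$, and using $\hat y_0=0$ and Lemma \ref{lem:sample}, we obtain
\[
\|\hat w\|_{0,t_N}^2\le M\kappa^2e^{-2\lambda(2T-\tau)}\|\hat w\|_{0,t_N}^2
+M\sigma^2e^{-2\lambda(T-\tau)}\sum_{n=0}^{N-1}\|d_n\|^2 .
\]
We have $\kappa^2e^{-2\lambda(2T-\tau)}\le e^{-2\lambda T_0}$. For $\kappa=1$ this follows from
$\tau\le T$. Otherwise $\tau<1\le T_0$ and $\kappa^2e^{-4\lambda T}\le e^{-4\lambda T_0}$. For $T_0$
large, the first term on the right is thus absorbed, and \eqref{eq:sumd} gives \eqref{eq:main}.

\emph{Step 3:} cases (b) and (c).
For $\tau\ge1$ they are contained in (d). Let $\tau<1$, so that Section \ref{sec:proj} applies.
Now $\tilde R_n=0$ and $\tilde r_n=r:=\tilde p-p^\diamond$. Let $x^\circ=x[\hat T,0;\xi,0]$. By Step 1,
$\bar x-x^\circ=x[\hat T,0;0,r-d_{N-1}]$ on $[0,\hat T]$. Since $\hat T-t_N=T-\tau$, \eqref{eq:dec}
and \eqref{eq:back} give
\begin{equation}\label{eq:s3a}
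\|\bar w-w^\circ\|_{0,t_N}\le Me^{-\lambda(T-\tau)}\big(\|r\|+\|d_{N-1}\|\big).
\end{equation}

Let $x$ be equal to $x_{RH}$ on $[0,t_N]$ and optimal on $[t_N,\hat T]$ for the null terminal cost.
We first bound $Xw$. Let $w^1$ and $w^2$ be the signals of $x[T,0;y(t_n),0]$ and $x[T,0;0,r]$, placed
on $(t_n,t_n')$ and extended by zero. By definition of the algorithm,
$\mathbf 1_{(t_n,\hat T)}w-w^1-w^2\in\cN(t_{n+1},t_n')$. Moreover, $\mathbf 1_{(0,t_n)}w+w^1$ is
orthogonal to $\cN(t_n,t_n')$. Hence $X_nw=X_nw^2$. By \eqref{eq:X}, \eqref{eq:dec} and
\eqref{eq:back}, $\|X_nw^2\|\le Me^{-\lambda(T-\tau)}\|r\|$. Therefore
\begin{equation}\label{eq:s3b}
\|Xw\|\le M\sqrt N\,e^{-\lambda(T-\tau)}\|r\| .
\end{equation}

Both $w$ and $w^\circ$ are optimal on $(t_N,\hat T)$, so $v=w-w^\circ$ lies in the range of $\bar X$.
Since $w^\circ\perp\cN(0,\hat T)$, we have $\bar Xw=v$. The ranges of $X$ and $\bar X$ lie in
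$\cN(0,T)$. Thus
\[
g:=E(0,T)w=E(0,T)w^\circ+v
\]
satisfies $Xg=Xw$ and $\bar Xg=v$. Writing $v=\bar X(I-X)g+\bar XXw$, we find
\[
\|v\|\le\delta\big(\|E(0,T)w^\circ\|+\|v\|\big)+\|Xw\| .
\]
By Proposition \ref{prop:gap}, $\delta\le M\kappa e^{-\lambda T}\le Me^{-\lambda T_0}$, which is at
most $1/2$ for $T_0$ large. By \eqref{eq:E} and \eqref{eq:value},
\[
\|E(0,T)w^\circ\|^2=\cV_{\hat T}(\xi)-\cV_T(\xi)\le Me^{-2\lambda T}K_1^2 .
\]
Here we used $K_1\ge\pi_0\|\xi\|$, where $\pi_0=\sup_L\|\Pi(L,0)\|$ depends only on the system;
if $\pi_0=0$, the left-hand side vanishes. Consequently,
\[
\|v\|\le M\kappa e^{-2\lambda T}K_1+2\|Xw\| .
\]
On $(0,t_N)$ we have $\hat w=v+w^\circ-\bar w$. Combining the last bound with \eqref{eq:dn},
\eqref{eq:s3a} and \eqref{eq:s3b} proves \eqref{eq:main}.
\end{proof}

\section{Infinite-horizon problems}\label{sec:inf}

On $[0,\infty)$ the reference trajectory is $\bar x=x^\diamond+x^{y_0-y^\diamond}$. In the parabolic
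case, this is the overtaking optimal solution of \cite[Section 6]{BP}. We run the first step of
Algorithm 1 for all $n\ge0$, with
\[
\phi(y)=\tfrac12\ip{\hat\Pi(y-y^\diamond)}{y-y^\diamond}+\ip{\hat p}{y},
\qquad\hat\Pi\in\mathcal Q,\quad\hat p\in Y .
\]
This terminal cost is linear if $\hat\Pi=0$.

\begin{theorem}\label{thm:inf}
In each case of Theorem \ref{thm:main}, if $0<\tau\le T$ and $T\ge T_0+T_*(\tau)$, then for all
$N\ge1$,
\[
\|x_{RH}-\bar x\|_{\cX(0,N\tau)}\le Me^{-\lambda(T-\tau)}
\big(\kappa\,e^{-\lambda T}\|\hat\Pi-\Pi\|\,\|y_0-y^\diamond\|+\sigma\sqrt N\,\|\hat p-p^\diamond\|\big).
\]
If moreover $\hat p=p^\diamond$, then $y_{RH}(t)$ converges exponentially to $y^\diamond$.
\end{theorem}

\begin{proof}
Take $\bar T=\hat T$, $Q=\Pi$, $q=p^\diamond-\Pi y^\diamond$, $\tilde\Pi=\hat\Pi$, $\tilde G=0$ and
$\tilde p=\hat p$. Then $\tilde q=0$, and $\bar x$ solves \eqref{P} by Lemma \ref{lem:pi}. Since
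$\Pi(L,\Pi)=\Pi$, the estimate follows from \eqref{eq:main}.

If $\hat p=p^\diamond$, then $y_{RH}(t_n)-y^\diamond=\mathcal S^n\xi$, with $\mathcal S\in\cL(Y)$ and
$\xi=y_0-y^\diamond$. The estimate, Lemma \ref{lem:sample} and \eqref{eq:lambda} give
$\sum_n\|\mathcal S^n\xi\|^2\le M_\tau\|\xi\|^2$ for some $M_\tau$. Hence
$(n+1)\|\mathcal S^n\xi\|^2\le M_\tau\sum_{k\le n}\|\mathcal S^k\xi\|^2\le M_\tau^2\|\xi\|^2$, and
$\|\mathcal S^n\|<1$ for large $n$. Between sampling instants we use \eqref{eq:decay}.
\end{proof}

\section{Sharpness of the estimates}\label{sec:sharp}

We show that in cases (c) and (d) of Theorem \ref{thm:inf}, as $\tau\to0$, the factor $\kappa$ is
optimal up to a multiplicative constant and $T_*$ is optimal up to an additive constant. The same
then holds for $T_*$ and for the factor of $K_1$ in Theorem \ref{thm:main}.

Fix $\lambda>0$. The data $f^\diamond$, $g^\diamond$, $h^\diamond$, $z_d$ vanish, so that
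$x^\diamond=0$ and $p^\diamond=0$. The dynamics is the exponentially stable transport equation
\begin{equation}\label{eq:transport}
\partial_ty+\partial_sy+\lambda y=0\quad(s>0),\qquad y(t,0)=u(t),\qquad Y=L^2(0,\infty;U).
\end{equation}
We encode $y_0$ as a \emph{past control}, by setting $u(-s)=e^{\lambda s}y_0(s)$ for $s>0$. Then
\begin{equation}\label{eq:past}
y(t,s)=e^{-\lambda s}u(t-s),\qquad e^{\lambda t}\|y(t)\|=\|e^{\lambda\cdot}u\|_{-\infty,t} .
\end{equation}
By Fubini's theorem, $2\lambda\|y\|_{0,b}^2\le\|y_0\|^2+\|u\|_{0,b}^2$, so (A3) holds for every
output. Let
\[
\cE(\tau,T)=\sup_{\|y_0\|\le1}\|u_{RH}-\bar u\|_{0,\infty}\in[0,\infty].
\]

\subsection{Quadratic terminal costs}

Take $U=\R$ and $z=0$. Then (A1)--(A3) hold, $\Pi=0$, $\bar u=0$ and $\|S(t)\|=e^{-\lambda t}$.

\begin{proposition}\label{prop:quad}
Let $T\ge1$ and $0<\tau\le1/4$.
\begin{enumerate}
\item[(i)] There is a positive semi-definite $\hat\Pi$ of rank one, with
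$\|\hat\Pi\|\le1+e^{2\lambda}$, such that $\cE(\tau,T)\ge\frac16\tau^{-1/2}e^{-2\lambda T}$ for
$\hat p=0$. If $T<(4\lambda)^{-1}\ln(1/(4\tau))$, then $u_{RH}$ grows exponentially for some $y_0$.
\item[(ii)] For $\hat\Pi=0$, there is $\hat p$ with $\|\hat p\|\le1$ such that
$\|u_{RH}-\bar u\|_{0,N\tau}=\sqrt Ne^{-\lambda T}$ for all $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varphi_1(s)=\tau^{-1/2}e^{\lambda(s-T)}\mathbf 1_{(T-\tau,T)}(s)$ and
$\varphi_2(s)=e^{\lambda(s-T)}\mathbf 1_{(T,T+1)}(s)$. By \eqref{eq:past},
\[
\ip{\varphi_1}{y(t_n')}=\frac{e^{-\lambda T}}{\sqrt\tau}\int_{t_n}^{t_{n+1}}u\dd t,\qquad
\ip{\varphi_2}{y(t_n')}=e^{-\lambda T}\int_{t_n-1}^{t_n}u\dd t .
\]
For (i), take $\hat\Pi=\ip{\varphi}{\cdot}\varphi$ with $\varphi=\varphi_1-\varphi_2$. The minimizer at
iteration $n$ is a constant $u_n$ on $(t_n,t_{n+1})$ and vanishes afterwards. A scalar minimization
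gives
\[
u_n=k\int_{t_n-1}^{t_n}u_{RH}\dd t,\qquad
k=\frac{\tau^{-1/2}}{1+e^{2\lambda T}}\ge\tfrac12\tau^{-1/2}e^{-2\lambda T}.
\]
Choose the past control $\mathbf 1_{(-1,0)}$, for which $\|y_0\|\le1$. Then $u_{RH}\ge0$, and
$u_{RH}\ge k/2$ on $(0,1/2)$. Thus $\cE\ge k/3$. Under the condition on $T$ we have $k>1$. Induction
on $n$ gives $u_{RH}\ge k$ on $(0,\infty)$, and induction on $j$ then gives $u_{RH}\ge k^{j+1}$ on
$(2j,\infty)$. For (ii), take $\hat p=\varphi_1$, which gives $u_n=-\tau^{-1/2}e^{-\lambda T}$.
\end{proof}

\subsection{Linear terminal costs}

\begin{theorem}\label{thm:sharp}
There is a system of the form \eqref{eq:transport}, with $U=Z=\ell^2$, which satisfies (A1)--(A3)
and $e^{-\lambda t}\le\|S(t)\|\le2e^{-\lambda t}$, and there are $c_0,\tau_1>0$, such that the following
holds for $\hat\Pi=0$, $\hat p=0$ and every $T\ge2$.
\begin{enumerate}
\item[(i)] If $\ln(1/\tau)\ge128\,e^{\lambda(T+1)}$, then $u_{RH}$ grows exponentially for some $y_0$.
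\item[(ii)] If $\tau\le\tau_1$, then $\cE(\tau,T)\ge c_0\ln(1/\tau)\,e^{-2\lambda T}$.
\end{enumerate}
\end{theorem}

The system is a direct sum of scalar systems. To first order in $\varepsilon$, each has as impulse
response a discrete Hilbert kernel $\pm\varepsilon/j$. This kernel defines a bounded convolution, but
each of its halves has logarithmically large norm, and the prediction horizon will cut it in the middle.
To compute the closed loop exactly, we build the kernel from products of rotations and delays. Such
products are known as lossless lattice filters \cite{Va} and as $SU(2)$ nonlinear Fourier series
\cite{AMT}.

For $0<\varepsilon\le1$, $\theta_j=\varepsilon/j$ and $\zeta\in\mathbb C$, let
\[
\m J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
\m D=\begin{pmatrix}1&0\\0&\zeta\end{pmatrix},\quad
\m R_j=e^{\theta_j\m J},\quad
\m F_j=\m R_1\m D\m R_2\cdots\m D\m R_j,\quad
\m M_j=\m F_j^\top\m D\m F_j ,
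\]
where $\top$ is transposition without conjugation.

\begin{lemma}\label{lem:lattice}
For $|\zeta|=1$ and $\nu\ge1$, we have $\|\m M_\nu-\m D^{2\nu-1}\|\le8\varepsilon$.
\end{lemma}

\begin{proof}
All the products are unitary. By continuity we may assume $\zeta\ne1$. Let
$\varrho=|1-\zeta|^{-1}\ge1/2$ and $k=\lfloor2\varrho\rfloor$, so that $\varrho\le k\le2\varrho<k+1$.
With $\m M_0=\m D^{-1}$, we have $\m M_j=\m R_j^{-1}\m D\m M_{j-1}\m D\m R_j$. Hence
\[
\|\m M_j-\m D^{2j-1}\|-\|\m M_{j-1}-\m D^{2j-3}\|\le\|[\m D^{2j-1},\m R_j]\|
=|\zeta^{2j-1}-1|\sin\theta_j\le2\varepsilon/\varrho .
\]
Thus $\|\m M_j-\m D^{2j-1}\|\le4\varepsilon$ for $j\le k$. If $\nu>k$, then
$\m M_\nu=\m A^\top\m M_k\m A$ with $\m A=\m D\m R_{k+1}\cdots\m D\m R_\nu$, and it suffices to show that
$\|\m A-\m D^{\nu-k}\|\le2\varepsilon$.

The skew-Hermitian matrix
\[
\m K=\begin{pmatrix}0&-(1-\zeta)^{-1}\\(1-\bar\zeta)^{-1}&0\end{pmatrix}
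\]
satisfies $\|\m K\|=\varrho$ and $\m J-\m K=-\m D^{-1}\m K\m D$. Recall the Lie--Trotter bound
$\|e^{\m P+\m Q}-e^{\m P}e^{\m Q}\|\le\frac12\|[\m P,\m Q]\|$ for skew-Hermitian matrices. With
$\m P=\theta_j(\m J-\m K)$ and $\m Q=\theta_j\m K$, it gives
$\|\m D\m R_j-e^{-\theta_j\m K}\m De^{\theta_j\m K}\|\le\varrho\theta_j^2$. Therefore $\m A$ is within
$\varrho\sum_{j>k}\theta_j^2\le\varepsilon^2$ of
\[
e^{-\theta_{k+1}\m K}\,\m D\,e^{(\theta_{k+1}-\theta_{k+2})\m K}\,\m D\cdots\m D\,e^{\theta_\nu\m K}.
\]
Since $(\theta_j)$ decreases, replacing each exponential by the identity changes this product by at most
$2\varrho\theta_{k+1}\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1:} transfer functions.
Consider the countably many pairs $(h,m)$ with $h\in\mathbb Q\cap(0,1]$, $m\in\mathbb N$ and $mh\ge1$.
For each of them, set
\[
\nu=\lfloor1/h\rfloor\le m,\quad H_\nu=\sum_{j=1}^\nu\frac1j,\quad
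\varepsilon=\min\Big(\frac{e^{-\lambda(mh+1)}}{32},\frac2{H_\nu}\Big),\quad
\Theta=\varepsilon H_\nu\le2 .
\]
Let $\m U=\m D^{m+1-\nu}\m F_\nu^\top$ and $e_1=(1,0)^\top$. We define real polynomials by
\[
\binom{\m a_1}{\m b_1}=\m F_\nu e_1,\qquad\binom{\m a_2}{\m b_2}=\m Ue_1,\qquad
\binom{\m a}{\m b}=\m U\m D\m F_\nu e_1=\m D^{m+1-\nu}\m M_\nu e_1 .
\]
Write $f^*(\zeta)=f(1/\zeta)$. The matrix $\m U$ has degree at most $m$, determinant $\zeta^m$, and
satisfies $\m U(1/\zeta)^\top\m U(\zeta)=I$. Therefore
\begin{equation}\label{eq:ident}
\m a_2^*\m a+\m b_2^*\m b=\m a_1,\qquad\m a_2\m b-\m b_2\m a=\zeta^{m+1}\m b_1 .
\end{equation}
On the unit circle, $|\m a|^2+|\m b|^2=1$, and $|\m a-1|,|\m b|\le8\varepsilon$ by Lemma
\ref{lem:lattice}. Both polynomials have degree at most $m+\nu$. The maximum principle, applied to them
and to their reversed polynomials, gives
\[
|\m a-1|,\ |\m b|\le8\varepsilon e^{\lambda(m+\nu)h}\le\tfrac14\qquad\text{for }|\zeta|\le e^{\lambda h}.
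\]
Thus $\Gamma=\m b/\m a$ and $c=\m a_1/\m a$ are holomorphic near this closed disc. We have
$|\Gamma|\le1/3$ on the disc and $|\Gamma|\le11\varepsilon$ on the unit circle. Since
$\m a=\m a_1^2+\zeta\m b_1^2$, $\m a_1(0)=\prod_{j\le\nu}\cos\theta_j$ and
$\m F_\nu(1)=e^{\Theta\m J}$,
\begin{equation}\label{eq:c01}
c(0)\ge1,\qquad c(1)=\cos\Theta .
\end{equation}

\emph{Step 2:} the system.
Let $\cD u=u(\cdot-h)$, and let $L^2_\lambda$ be the space with norm $\|e^{\lambda\cdot}u\|_{L^2}$. On
$L^2_\lambda(\R)$, the operator $e^{-\lambda h}\cD$ is unitary. Hence $f(\cD)$, defined by the Laurent
series of $f$, has norm at most $\max_{|\zeta|=e^{\lambda h}}|f|$ on this space. We equip the scalar equation
\eqref{eq:transport} with the output $z=\Gamma(\cD)u$, where $u$ includes the past control. This output is
causal and time invariant, and
\[
\|e^{\lambda\cdot}z\|_{0,t}\le\tfrac13\|e^{\lambda\cdot}u\|_{-\infty,t}.
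\]
With \eqref{eq:past}, this proves (A1), and (A2) with the null control.

The optimal control is $\bar u=-(I+\mathbb F^*\mathbb F)^{-1}\mathbb F^*\Psi y_0$, with the adjoint taken in
$L^2(0,\infty)$. The operators $\mathbb F$ and $\mathbb F^*$ are the compressions of $\Gamma(\cD)$ and
$\Gamma^*(\cD)$ to $(0,\infty)$. Both have norm at most $1/3$ on $L^2_\lambda$ and at most $11\varepsilon$ on
$L^2$. Using a Neumann series for the first inequality, we obtain
\begin{equation}\label{eq:ubar}
\|e^{\lambda\cdot}\bar u\|_{0,\infty}\le\tfrac18\|y_0\|,\qquad
\|\bar u\|_{0,\infty}\le121\,\varepsilon^2\|u\|_{-\infty,0} .
\end{equation}
By \eqref{eq:past}, $1\le e^{\lambda t}\|S(t)\|\le2$. All constants are independent of $(h,m)$. The direct
sum over all pairs therefore has the same properties. It is the system of the theorem, and all our control
problems for it split into their components.

\emph{Step 3:} the closed loop.
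Let $T\ge2$ and $\tau\le1/4$. Choose $m$ with $(m+1)\tau<T\le(m+2)\tau$, and a rational $h$ in the
nonempty interval $\big(\frac T{m+1},\frac{T-\tau}m\big)$. Then $h\le2\tau$, $mh\ge T-h\ge1$, and
\begin{equation}\label{eq:hm}
\tau+mh\le T\le(m+1)h,\qquad H_\nu\ge\ln(1/h)\ge\tfrac12\ln(1/\tau).
\end{equation}
From now on $y_0$ belongs to the component $(h,m)$.

Let $u$ be the minimizer at iteration $n$, extended by $u_{RH}$ before $t_n$ and by zero after $t_n'$, and
let $z=\Gamma(\cD)u$. Let $\psi\in L^2(\R)$ vanish outside $(t_n,t_{n+1})$. By \eqref{eq:hm},
$\m a_2(\cD)\psi$ and $\m b_2(\cD)\psi$ vanish outside $(t_n,t_n')$. By \eqref{eq:ident},
$\Gamma\m a_2=\m b_2+\zeta^{m+1}\m b_1/\m a$. Since $T\le(m+1)h$, the control $\m a_2(\cD)\psi$ produces the
output $\m b_2(\cD)\psi$ on $(t_n,t_n')$ from the null state. Testing \eqref{OS} with this trajectory and
using \eqref{eq:ident} again, we get
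\[
0=\int_\R\big(u\,\m a_2(\cD)\psi+z\,\m b_2(\cD)\psi\big)\dd t
=\int_\R\psi\,(\m a_2^*+\m b_2^*\Gamma)(\cD)u\dd t=\int_\R\psi\,c(\cD)u\dd t .
\]
The operator $c(\cD)$ is causal and $u=u_{RH}$ before $t_{n+1}$. Hence
\begin{equation}\label{eq:loop}
c(\cD)u_{RH}=0\qquad\text{a.e.\ on }(0,\infty).
\end{equation}
Since $c(0)\ne0$, this recursion determines $u_{RH}$ from the past control.

\emph{Step 4:} proof of (i).
For $r\in(0,1)$, the function $u^r(t)=r^{-\lfloor t/h\rfloor}$ is square integrable on $(-\infty,0)$ and
satisfies $c(\cD)u^r=c(r)u^r$. If $c(r)=0$ and the past control is $u^r$, then $u_{RH}=u^r$ by
\eqref{eq:loop}, which grows exponentially. Under the assumption of (i), \eqref{eq:hm} gives
$2/H_\nu\le\frac1{32}e^{-\lambda(T+1)}$, so that $\Theta=2$. By \eqref{eq:c01}, $c(1)<0<c(0)$, and $c$ has
a zero in $(0,1)$.

\emph{Step 5:} proof of (ii).
We may assume that $\cE=\cE(\tau,T)$ is finite. By Step 4, $c>0$ on $[0,1)$. In particular $\Theta\ne2$,
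so that $\varepsilon\ge\frac1{32}e^{-\lambda(T+1)}$.

Take the past control $u^r$. By \eqref{eq:loop}, $u_{RH}$ has a constant value $u_k$ on each interval
$(kh,(k+1)h)$. We have $\|y_0\|^2\le\|u^r\|_{-\infty,0}^2=hr^2/(1-r^2)$. With
$\cE'=\cE+121\varepsilon^2$, \eqref{eq:ubar} gives
\[
\Big(\sum_{k\ge0}u_k^2\Big)^{1/2}\le\frac{\cE'r}{\sqrt{1-r^2}} .
\]
The sequence $u_k-r^{-k}$ vanishes for $k<0$. Its convolution with the Taylor coefficients of $c$ equals
$-c(r)r^{-k}$ for $k\ge0$. In terms of generating functions,
\[
(1-\zeta/r)\,c(\zeta)\sum_{k\ge0}u_k\zeta^k=c(\zeta)-c(r),
\]
first for small $|\zeta|$ and then for $|\zeta|<1$ by analyticity. We differentiate at $\zeta=r$ and use the
Cauchy--Schwarz inequality:
\[
\frac{|c'(r)|}{c(r)}=\frac1r\Big|\sum_{k\ge0}u_kr^k\Big|\le\frac{\cE'}{1-r^2}\le\frac{\cE'}{1-r}.
\]
Integrating from $0$ to $r_*=1-1/(8\nu)$ and using $c(0)\ge1$, we obtain
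\begin{equation}\label{eq:bloch}
-\ln c(r_*)\le\cE'\ln(8\nu).
\end{equation}

It remains to bound $c(r_*)$ from above. Expand $\m F_\nu$ with
$\m R_j=\cos\theta_j\,I+\sin\theta_j\,\m J$. Only terms with an even number of factors $\m J$ contribute to
$\m a_1$, and the term without any contributes a constant. The others are monomials of degree less than
$\nu$, whose coefficients have total modulus at most $\cosh\Theta-1\le\Theta^2$. Hence
$|\m a_1'|\le\nu\Theta^2$ on $[0,1]$. Since $\cos\Theta\le1-\Theta^2/3$ for $\Theta\le2$,
\[
\m a_1(r_*)\le\cos\Theta+\Theta^2/8\le1-\Theta^2/5 .
\]
The polynomial $\m a$ is positive on $[0,1]$ and has no zero in the closed unit disc. By the minimum principle,
$\m a(r_*)\ge(1-64\varepsilon^2)^{1/2}\ge e^{-64\varepsilon^2}$. Thus
$-\ln c(r_*)\ge\Theta^2/5-64\varepsilon^2$. With \eqref{eq:bloch} and $\ln(8\nu)\le H_\nu+3$, we arrive at
\[
\cE\ge\varepsilon^2\Big(\frac{H_\nu^2/5-64}{H_\nu+3}-121\Big).
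\]
By \eqref{eq:hm}, the bracket is at least $H_\nu/6\ge\frac1{12}\ln(1/\tau)$ when $\tau$ is below an absolute
constant $\tau_1$. The lower bound on $\varepsilon$ completes the proof.
\end{proof}

\section*{Conclusion}

The exponential error estimate of \cite{BP} extends to well-posed systems satisfying (A2) and (A3), for every
sampling time, if the horizon is long enough. As $\tau\to0$, the horizon required in the worst case is
$\lambda^{-1}\ln\ln(1/\tau)+O(1)$ for linear terminal costs and $(4\lambda)^{-1}\ln(1/\tau)+O(1)$ for general
quadratic ones.

The lower bounds concern the whole class, and the system of Theorem \ref{thm:sharp} is designed for the purpose.
We do not know whether the logarithmic loss occurs for a classical wave equation with boundary control and
boundary observation.

\end{document}
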